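# A Short Proof for Robust Contention Resolution without Collision Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contention resolution, $n$ nodes arrive at a shared slotted channel, and each needs one slot to itself. We consider the model in which nodes hear for free whether a slot was successful, but have neither collision detection nor a global clock. An adaptive adversary chooses the arrival times and jams up to $d$ slots. Jiang and Zheng proved that $O(n\log n+d)$ active slots and $O(\log^2 n+\log^2 d)$ transmissions per node suffice, with high probability in $n+d$. With a second algorithm, they reduced the time to $O(n+d)$ when all nodes start together.

We give a short, self-contained proof of these two upper bounds, using a single algorithm for both. A node's sending probability is an explicit function of its age and of the time since it last heard a success. The time bound follows from deterministic counting and one application of Markov's inequality.

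## 1 Introduction

Many distributed systems contain a resource that serves one user at a time. The standard abstraction is a channel that runs in synchronous slots. Nodes arrive over time, each with one message, and in every slot each node either sends or stays idle. A slot is a *success* if it is not jammed and exactly one node sends. That node then leaves. A node is *active* from its arrival slot through the slot of its success.

Active nodes learn whether each slot was a success, and nothing else. In particular, silence, collision and jamming sound alike. Nodes have private randomness but no global clock.

**Performance metrics.** An algorithm is judged in three ways.

- *Time* is the number of *active slots*, meaning slots with at least one active node.
- *Energy* is the largest number of times any node sends. Listening is free.
- *Robustness* is the dependence of these two costs on the amount of jamming.

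**Existing results.** With collision detection, constant throughput and polylogarithmic expected energy are attainable under jamming [BFGY19, CJP19]. Without it, Bender, Kopelowitz, Kuszmaul and Pettie [BKKP20] obtained constant throughput on an unjammed channel. Chen, Jiang and Zheng [CJZ21] then determined the trade-off between throughput and jamming. Jiang and Zheng [JZ22] combined robustness with low energy by proving the two upper bounds below. They also showed that the first is optimal among algorithms whose time is linear in the number of jammed slots.

The proof of the first bound in [JZ22] has several layers. It analyzes an algorithm for two channels, against an adversary who can also inject special interference nodes. It proves conditional tail bounds for two families of random intervals, and sums them using a concentration lemma for dependent heavy-tailed variables from [CJZ21]. A synchronization procedure then simulates the two channels on one. The second bound has its own two-phase algorithm and five further lemmas.

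**Contribution and new results.** We prove both upper bounds directly on one channel, without simulation, interference nodes or tail bounds for intervals. One algorithm attains both bounds, and it need not be told whether the nodes start together. We do not revisit the lower bounds.

The adversary is that of [JZ22].

**Definition 1.1 (Adversary).** An *$(n,d)$-adversary*, called Eve, injects $n\ge1$ nodes and jams at most $d\ge1$ slots. At the start of each slot she sees everything the nodes have done so far, and chooses how many nodes to inject and whether to jam. She does not see their random choices for that slot. The nodes know neither $n$ nor $d$.

Fix any integer $\beta\ge1$. The algorithm and all hidden constants depend only on $\beta$. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$.

**Theorem 1.2 (Dynamic Case Upper Bound).** *Against every $(n,d)$-adversary, the algorithm of Section 3.1 has the following guarantee with probability at least $1-(n+d)^{-\beta}$. All nodes succeed within $O(n\log n+d)$ active slots, and each node sends $O(\log^2n+\log^2d)$ times.*

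**Theorem 1.3 (Static Case Upper Bound).** *If Eve injects all nodes in the same slot, then the same algorithm satisfies Theorem 1.2 with $O(n+d)$ active slots.*

**Additional related work.** Several ingredients come from earlier papers.

- The pairing of a slow and a fast backoff, without repeated restarts, is from [JZ22]. Our epochs are a non-overlapping relative of the complete intervals used there.
- Two ideas come from [BKKP20]. A success lets nodes agree on the parity of slots. Also, contention that is a small multiple of $\log r$ is unlikely to prevent all successes for $r$ slots.
- Sending with probability about $(\log a)/a$ at age $a$ is analyzed by De Marco, Kowalski and Stachowiak [DKS22].
- Cai et al. [CCD+26] multiply $1/a$ by a factor read from a global clock, and classify slots by the sum that we call the load. Their model has no jamming.
- Lemma 2.2 is a standard exponential supermartingale bound (see [Fre73]). An in-expectation analogue with a uniform price is the accounting lemma of [BFK+26, Lemma 3.2].

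What we add is the sending rule and the pricing of successes that makes one such bound sufficient.

**Paper outline.** Section 2 explains the argument and gives two elementary tools. Section 3 presents the algorithm and proves Theorem 1.2. Section 4 derives Theorem 1.3 from the same lemmas. Section 5 lists two questions.

## 2 Technical Overview

Write $H_x=1+\frac12+\dots+\frac1x$. We use that $\ln x\le H_x\le1+\ln x$. We also use that $H_x/x$ is decreasing, being the average of the first $x$ terms of a decreasing sequence.

**Contention.** If each active node $u$ sends with probability $p_u$, the *contention* of the slot is $\mu=\sum_up_u$. The following standard estimate is proved in the appendix.

**Lemma 2.1.** *Suppose a slot is not jammed and the active nodes send independently, each with probability at most $1/2$. For any set $U$ of active nodes, some member of $U$ succeeds with probability at least $4^{-\mu}\sum_{u\in U}p_u$.*

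**Overview of the algorithm.** A node of age $a$ alternates between two sending probabilities. The fast one is about $(\log a)/a$, which gets an old node out of a nearly empty system. The slow one is about $(\log s)/a$, where $s$ is the time since the node last heard a success. It keeps the contention small compared with the logarithm of the current wait. The parity of $s$ decides which one is used.

A node that has not yet heard a success counts $s$ from its arrival. It has $s=a$, so its two probabilities coincide. Hence it does not matter that this node may have the wrong parity, and no synchronization procedure is needed.

**Overview of the analysis.** If an event has probability $q$ and we pay $1/q$ when it occurs, the expected payment is $1$. We choose such an event in almost half of the first $T$ active slots. We then show that in every execution the payments total at most $T/8$. An execution lasting $T$ active slots would therefore pay far less than expected, which is unlikely.

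**A concentration inequality.** Fix an integer $T\ge1$. In each of the first $T$ active slots, after Eve moves and before the nodes toss their coins, the analysis may *mark* the slot and name a set of active nodes as its *target*. Let $q>0$ be the probability, given the history, that a node of the target succeeds in this slot. The *price* of the slot is $1/q$. The price is *paid* if a node of the target does succeed.

**Lemma 2.2.** *Let $M$ be the number of marked slots and $P$ the total paid. If every price is at most $B=T/(16\beta H_T)$, then*
$$\Pr[M\ge2P+T/8]\le T^{-\beta}.$$

*Proof.* Let $I_t$ indicate that the $t$-th active slot is marked, and let $X_t\in[0,B]$ be the amount paid in it. Both are zero if there is no such slot. Condition on the history up to and including Eve's move in this slot. This determines $I_t$, and $X_t$ has conditional mean $I_t$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_t/B}$ is at most $1-I_t/(2B)\le e^{-I_t/(2B)}$.

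Applying this for $t=T,T-1,\dots,1$ gives $\mathbb E\,e^{(M-2P)/(2B)}\le1$. By Markov's inequality, the probability in question is at most $e^{-T/(16B)}=e^{-\beta H_T}\le T^{-\beta}$. ∎

## 3 The Dynamic Scenario

We first state the algorithm. We then identify the slots worth marking, bound their prices, and apply Lemma 2.2.

### 3.1 Algorithm Description

Let $c=256\beta$.

> **Algorithm for each node.** On arrival, set $a\gets1$ and $s\gets1$. In every slot, until the node succeeds:
>
> 1. Send with probability $\dfrac{\min\{a,\,cH_s\}}{a}$ if $s$ is odd, and $\dfrac{\min\{s,\,cH_a\}}{a}$ if $s$ is even.
> 2. Set $a\gets a+1$. Set $s\gets1$ if the slot was a success, and $s\gets s+1$ otherwise.

We call $a$ the *age* of the node. Since $s\le a$, both expressions are valid probabilities, and both are at most $cH_a/a$.

### 3.2 Algorithm Analysis

Fix an integer $T\ge n$, to be chosen later. From now on we number only the active slots, and consider only the first $T$ of them, or all of them if there are fewer. Every slot in a node's life is active, so this numbering does not affect ages.

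Cut this sequence of slots after every success, and call the pieces *gaps*. There are at most $n$ gaps, because at most $n-1$ successes precede any active slot. Let $r\ge1$ denote the position of a slot within its gap. We call the slot *odd* or *even* according to the parity of $r$.

**Definition 3.1.** The *load* of a slot is $\sigma=\sum_u1/a_u$, where $u$ ranges over the active nodes and $a_u$ is the age of $u$. The slot is *calm* if it is not jammed and $\sigma\le1/c^2$. Put $b=\min\{r,cH_T\}$. A calm slot is *promising* if

- it is odd and $b\sigma\ge1/2$, or
- it is even and $b\sigma\le1$.

All of these properties are determined before the nodes toss their coins in the slot.

The counter of node $u$ is $s_u=\min\{a_u,r\}$. If $s_u\ne r$, then $s_u=a_u$ and the two expressions in Step 1 are equal. We may therefore assume that every node uses the first expression in odd slots and the second in even slots.

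In a calm slot every age is at least $c^2$, so
$$p_u\le\frac{cH_{a_u}}{a_u}\le\frac{1+2\ln c}{c}\le\frac12 .$$
Thus Lemma 2.1 applies to calm slots. Since $cH_{a_u}\le a_u$ there, Step 1 gives
$$\frac{c}{a_u}\le p_u\le\frac{cH_r}{a_u}\qquad\text{in a calm odd slot,}\tag{1}$$
$$p_u=\frac{\min\{r,cH_{a_u}\}}{a_u}\le\frac{b}{a_u}\qquad\text{in a calm even slot.}\tag{2}$$
In particular, a promising even slot has contention $\mu\le b\sigma\le1$.

**Lemma 3.2.** *Suppose the execution has at least $T$ active slots. Discard at most $D$ of the first $T$, including all that are not calm. Then at least $(T-n)/2-D$ promising slots remain.*

*Proof.* Pair each even slot with the odd slot before it. At most one slot per gap is unpaired, so at least $(T-n)/2-D$ pairs contain no discarded slot.

Consider such a pair. No node arrives in its second slot, since an arrival makes the load at least $1$. So from the first slot to the second, $\sigma$ does not increase and $b$ at most doubles. If the first slot is not promising, it has $b\sigma<1/2$. The second then has $b\sigma<1$ and is promising. ∎

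**Odd slots.** Here we accept a success by any node, and charge it to the gap that it ends.

**Lemma 3.3.** *Let the target of each promising odd slot be the set of all active nodes. Then each such slot has price at most $8H_T+2\sqrt T$. In every execution, the total paid in these slots is at most $8T/c+2\sqrt{nT}$.*

*Proof.* By (1) and Definition 3.1,
$$\frac{c}{2b}\le c\sigma\le\mu\le cH_r\sigma\le\frac{H_r}{c}.$$
By Lemma 2.1, the price is at most $4^\mu/\mu$. If $\mu\le1$, this is at most $8b/c$. If $\mu>1$, it is at most $4^{H_r/c}\le e^{H_r/2}\le2\sqrt r$. So the price is at most $8b/c+2\sqrt r$, and the first claim follows from $b\le cH_T$.

A payment is made only in the last slot of a gap, where $r$ is the length of the gap and $b\le r$. The at most $n$ gap lengths sum to at most $T$. By Cauchy–Schwarz, their square roots sum to at most $\sqrt{nT}$. This gives the second claim. ∎

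**Even slots.** Here a success can be expensive, so we must limit which successes we pay for. Partition the slots into consecutive *epochs*, the first of which starts in slot $1$. The *cohort* of an epoch is the set of nodes active in its first slot. The epoch ends when the last member of its cohort succeeds, or in slot $T$ if that comes first.

**Lemma 3.4.** *Let the target of each promising even slot with $r\ge cH_T$ be the set of active members of the current cohort. Then each such slot has price at most $4T/(cH_T)$. In every execution, the total paid in these slots is at most $8T/c$.*

*Proof.* Fix an execution. Let $\ell_i$ be the length of epoch $i$, let $\ell_0=0$, and put $L_i=\ell_{i-1}+\ell_i\le T$. For $i\ge2$, every node active in the first slot of epoch $i-1$ leaves before epoch $i$ begins, so the members of cohort $i$ arrived after that slot. The members of cohort $1$ arrived in slot $1$. In both cases, their ages are at most $L_i$ throughout epoch $i$.

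Take a slot as in the statement, lying in epoch $i$, and let $m\ge1$ be the size of its target. By (2), each node of the target sends with probability $cH_{a_u}/a_u\ge cH_{L_i}/L_i$. Since $\mu\le1$, Lemma 2.1 bounds the price by
$$\frac1m\cdot\frac{4L_i}{cH_{L_i}}\le\frac{4T}{cH_T}.$$

Each payment removes a member of the cohort, so the payments in epoch $i$ have distinct values of $m$. There are at most $\ell_i$ of them, so their factors $1/m$ sum to at most $H_{\ell_i}\le H_{L_i}$. Epoch $i$ therefore pays at most $4L_i/c$. Finally, $\sum_iL_i\le2T$. ∎

The numbers $L_i$ depend on the future, but they serve only to bound the prices afterwards. The targets and the prices themselves depend only on the history, as Lemma 2.2 requires.

**Energy.** This part uses only the bound $cH_a/a$ on the sending probability.

**Lemma 3.5.** *With probability at least $1-T^{-\beta}$, every node sends at most $3cH_T^2$ times in the first $T$ slots of its life.*

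*Proof.* Let $S$ be this number for the $j$-th injected node. Given any history, the node sends at age $a$ with probability at most $cH_a/a$. Hence
$$\mathbb E\,2^S\le\prod_{a=1}^T\Big(1+\frac{cH_a}{a}\Big)\le e^{cH_T^2}.$$
Markov's inequality gives $\Pr[S\ge3cH_T^2]\le(e/8)^{cH_T^2}\le T^{-c}$. Take a union bound over the $n\le T$ nodes. ∎

*Proof of Theorem 1.2.* Let $T=\lceil C(nH_n+d)\rceil$, where $C\ge2$ is a large constant depending only on $\beta$. We have
$$nH_T\le nH_n+n\ln(T/n)\le nH_n+\sqrt{nT}.$$
Hence each of $n$, $d$, $\sqrt{nT}$ and $nH_T$ is at most $2T/\sqrt C$.

Discard the slots that are not calm and the slots with $r<cH_T$. Each node contributes at most $H_T$ to the sum of the loads of all slots, so at most $c^2nH_T$ slots have load above $1/c^2$. At most $d$ slots are jammed, and each gap has at most $cH_T$ slots with $r<cH_T$. The number discarded is therefore at most
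$$D=d+(c^2+c)\,nH_T .$$

Mark all remaining promising slots, with the targets of Lemmas 3.3 and 3.4. For large enough $C$, the following hold in every execution.

1. Every price is at most $\max\{8H_T+2\sqrt T,\ 4T/(cH_T)\}\le T/(16\beta H_T)$, since $T\ge C$ and $c=256\beta$.
2. The total paid is $P\le16T/c+2\sqrt{nT}\le T/8$.
3. If there are at least $T$ active slots, then Lemma 3.2 gives $M\ge(T-n)/2-D\ge3T/8$.

An execution with at least $T$ active slots thus has $M\ge2P+T/8$. By Lemma 2.2, this has probability at most $T^{-\beta}$.

Now add Lemma 3.5. Except with probability $2T^{-\beta}\le(n+d)^{-\beta}$, all nodes succeed within $T=O(n\log n+d)$ active slots, and each sends at most $3cH_T^2=O(\log^2n+\log^2d)$ times. ∎

## 4 The Static Scenario

The term $n\log n$ above comes only from the discarded slots. When the nodes start together, we can discard fewer.

*Proof of Theorem 1.3.* Let $T=\lceil C(n+d)\rceil$, so that $n$, $d$ and $\sqrt{nT}$ are at most $T/\sqrt C$. Lemmas 3.2–3.5 still apply, as they assume only $T\ge n$. Let $m$ denote the number of active nodes. It is constant within a gap and takes different values in different gaps. In slot $t$ every node has age $t$, so $\sigma\le n/t$.

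Discard the slots that are not calm and the slots with $r<\sqrt{T/m}$. Since $\sum_{m=1}^n\sqrt{T/m}\le2\sqrt{nT}$, their number is at most
$$D=d+c^2n+2\sqrt{nT}.$$

Mark all remaining promising slots. Lemmas 3.3 and 3.4 supply targets and bounds for all of them except the even slots with $r<cH_T$. In such a slot, let the target be all $m$ active nodes. By (2), each sends with probability
$$\min\{r/t,\ cH_t/t\}\ge\min\{r/T,\ cH_T/T\}=r/T.$$
Since $\mu\le1$, Lemma 2.1 bounds the price by $4T/(mr)\le4\sqrt{T/m}\le4\sqrt T$. At most one payment is made for each value of $m$, so these slots add at most $8\sqrt{nT}$ to the total. Hence $P\le16T/c+10\sqrt{nT}$.

For large enough $C$, every price is again at most $T/(16\beta H_T)$, and $P\le T/8$. Lemma 3.2 again gives $M\ge3T/8$ whenever there are at least $T$ active slots. Lemmas 2.2 and 3.5 finish the proof as before, now with $T=O(n+d)$. ∎

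## 5 Future Work

*Between the two scenarios.* Suppose the nodes arrive in at most $k$ batches. Theorems 1.3 and 1.2 give time $O(n\log k+d)$ for $k=1$ and $k=n$. Does the algorithm achieve this for all $k$?

*Cost of listening.* Our nodes listen in every slot to maintain $s$. We do not know whether a similarly simple rule works when listening costs energy, a setting also left open in [JZ22].

## Appendix

*Proof of Lemma 2.1.* The convex function $4^{-p}$ agrees with $1-p$ at $p=0$ and $p=1/2$, so $1-p\ge4^{-p}$ between these points. Node $u$ therefore succeeds with probability $p_u\prod_{v\ne u}(1-p_v)\ge p_u4^{-\mu}$. These events are disjoint, so we may sum over $u\in U$. ∎

## References

[BFGY19] M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. Scaling exponential backoff: Constant throughput, polylogarithmic channel-access attempts, and robustness. *Journal of the ACM* 66(1), 2019.

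[BFK+26] M. A. Bender, M. Farach-Colton, A. Krapivin, P. Kundu, J. Kuszmaul, M. Kuszmaul, W. Kuszmaul, and J. Liang. Contention resolution against an adversarial scheduler. arXiv:2611.09747, 2026.

[BKKP20] M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie. Contention resolution without collision detection. *STOC*, 2020. arXiv:2004.08039.

[CCD+26] Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070, 2026.

[CJP19] Y.-J. Chang, W. Jin, and S. Pettie. Simple contention resolution via multiplicative weight updates. *SOSA*, 2019.

[CJZ21] H. Chen, Y. Jiang, and C. Zheng. Tight trade-off in contention resolution without collision detection. *PODC*, 2021. arXiv:2102.09716.

[DKS22] G. De Marco, D. R. Kowalski, and G. Stachowiak. Time and energy efficient contention resolution in asynchronous shared channels. arXiv:2209.14140, 2022.

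[Fre73] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* 1(6), 1973.

[JZ22] Y. Jiang and C. Zheng. Robust and optimal contention resolution without collision detection. *SPAA*, pages 107–118, 2022. arXiv:2111.06650.
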